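\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Th}{Theorem}

\begin{document}
\title{A Short Proof of Global Convergence\\ of the Heavy Ball Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Danilova, Kulakova and Polyak showed that the Heavy Ball method has a Lyapunov function which decreases for every smooth objective and converges linearly under the Polyak--\L ojasiewicz condition. We prove both facts at once, with the same function, parameter range and rate, by one chain of three relations. The only algebra in it is the formula for a difference of squares. The idea carries over to constrained problems. We also give a short proof of their theorem on the peak effect, with the asymptotically exact bound $\sqrt\kappa/e$ in place of $\sqrt\kappa/(2e)$.
\end{abstract}

\section{Introduction}

A classical way to speed up gradient descent is the Heavy Ball method \cite{Pol64}
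\begin{equation}\label{hb}
x_{k+1}=x_k-\alpha\nabla f(x_k)+\beta(x_k-x_{k-1}),\qquad k=1,2,\dots,
\end{equation}
with initial conditions $x_0,x_1\in\mathbb R^n$. The price of the momentum term is the loss of monotonicity: both $f(x_k)$ and the distance to the solution may grow for many iterations.

Danilova, Kulakova and Polyak \cite{DKP} estimated this growth for quadratic functions (their Theorem~1) and found a quantity which does decrease (their Theorem~2). Their principal convergence result (their Theorem~3) says that this quantity tends to zero linearly under the Polyak--\L ojasiewicz condition, with no convexity assumed. Lyapunov functions of the same type go back to Zavriev and Kostyuk \cite{ZK}; see also \cite{iPiano}. Later results under conditions of Polyak--\L ojasiewicz type can be found in \cite{Wang,KW,KMT}.

Our purpose is to make the proof of the convergence theorem as short as the well-known proof for plain gradient descent \cite{Pol63,KNS}. The observation is that the natural upper bound for the Lyapunov function \emph{factors}. Apart from the current gap in $f$, it is a multiple of the inner product of ``momentum minus gradient step'' with ``momentum plus gradient step''. Mixed terms therefore never appear, and there is no need to cancel or estimate them.

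We take the results in the order of \cite{DKP}. Sections~\ref{s2} and~\ref{s3} deal with the peak effect. Section~\ref{s4}, which does not depend on them, contains the main proof (Theorem~\ref{main}), a comparison with earlier arguments and an extension to constrained problems. Section~\ref{s5} concludes.

\section{Peak of a difference equation with a double root}\label{s2}

Let $0<\rho<1$ and consider
\begin{equation}\label{lde}
u_{k+1}=2\rho u_k-\rho^2u_{k-1},\qquad u_0=-1,\quad u_1=1.
\end{equation}
Peaks of such equations were studied in \cite{PSS,DKP}. The solution is
\[
u_k=\rho^{k-1}\bigl((1+\rho)k-\rho\bigr).
\]
Put
\[
s=\frac{1+\rho}{1-\rho},\qquad t=\frac{2\rho}{1-\rho^2},\qquad K=\lceil t\rceil=t+\theta,\quad 0\le\theta<1.
\]
Then $(1+\rho)t-\rho=s\rho$ and $1+\rho=s(1-\rho)$. The weighted inequality of arithmetic and geometric means gives
\begin{equation}\label{peak}
u_K=s\rho^{K-1}\bigl(\theta+(1-\theta)\rho\bigr)\ \ge\ s\rho^{K-\theta}=s\rho^{t}\ >\ \frac se .
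\end{equation}
For the last step write $\rho=e^{-\tau}$. Then $t=1/\sinh\tau$ and $\rho^t=e^{-\tau/\sinh\tau}>e^{-1}$.

The constant $1/e$ cannot be increased. Indeed, $u_{k+1}-u_k=\rho^{k-1}(1-\rho^2)(t-k)$, all $u_k$ with $k\ge1$ are positive, and $|u_0|=u_1$. Hence
\begin{equation}\label{upper}
\max_k|u_k|=u_K\le s\rho^{t-1},\qquad\text{and}\quad \rho^{t-1}\to 1/e\ \text{ as }\rho\to1 .
\end{equation}

\section{Peak effect for the Heavy Ball method}\label{s3}

Let $f(x)=\frac12(Ax,x)$ with $A=A^\top\succ0$. Denote by $\mu$ and $L$ the smallest and the largest eigenvalues of $A$, and by $e_1$ and $e_n$ corresponding unit eigenvectors. Let $\kappa=L/\mu$. The optimal parameters \cite{Pol64} are
\begin{equation}\label{opt}
\alpha=\frac4{(\sqrt L+\sqrt\mu)^2},\qquad \beta=\rho^2,\qquad\text{where}\quad \rho=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}.
\end{equation}

\begin{Th}\label{thpeak}
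Run method \eqref{hb} with parameters \eqref{opt}, either from $x_0=-e_1$, $x_1=e_1$ or from $x_0=x_1=e_n$. The norms $\|x_k\|$ are the same in the two cases, and
\[
\max_k\|x_k\|>\frac{\sqrt\kappa}{e}.
\]
In the second case, if $\kappa>1$, the iterates $x_1,x_2,\dots$ are alternately positive and negative multiples of $e_n$.
\end{Th}

\begin{proof}
We have $\alpha\mu=(1-\rho)^2$ and $\alpha L=(1+\rho)^2$. So \eqref{hb} reads $x_{k+1}=\pm2\rho x_k-\rho^2x_{k-1}$, with the plus sign along $e_1$ and the minus sign along $e_n$. Thus $x_k=u_ke_1$ in the first case and $x_k=(-1)^{k-1}u_ke_n$ in the second, where $u_k$ solves \eqref{lde}. For $\kappa>1$ apply \eqref{peak}, in which $s=\sqrt\kappa$. For $\kappa=1$ use $\|x_1\|=1$.
\end{proof}

This is Theorem~1 of \cite{DKP} with the constant doubled. By \eqref{upper} the bound is asymptotically exact as $\kappa\to\infty$. The asymptotic value of the peak was already computed in \cite{DKP}, and two-sided bounds for the worst initial conditions, valid for $\kappa\ge4.69$, are given in \cite{MSJ}. Both papers differentiate with respect to $k$, whereas \eqref{peak} works directly at an integer time.

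\section{Lyapunov function and global convergence}\label{s4}

From now on $f:\mathbb R^n\to\mathbb R$ is any differentiable function with $f(x)\ge f^*$ and $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$. Smoothness enters only through the standard inequality
\begin{equation}\label{smooth}
f(x+d)=f(x)+\int_0^1(\nabla f(x+rd),d)\,\mathrm{d}r\ \le\ f(x)+(\nabla f(x),d)+\frac L2\|d\|^2 .
\end{equation}

\subsection{The Lyapunov function}

With $d_k=x_k-x_{k-1}$ and $g_k=\nabla f(x_k)$ the method becomes
\begin{equation}\label{step}
d_{k+1}=\beta d_k-\alpha g_k .
\end{equation}
The function proposed in \cite{DKP} is a discrete analogue of the total energy of the ball:
\begin{equation}\label{V}
V_k=f(x_k)-f^*+\frac{1-\alpha L}{2\alpha}\|d_k\|^2,\qquad k\ge1 .
\end{equation}
The Polyak--\L ojasiewicz condition \cite{Pol63} is
\begin{equation}\label{PL}
\|\nabla f(x)\|^2\ge2\mu\,(f(x)-f^*)\qquad\text{for all }x\in\mathbb R^n.
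\end{equation}
We allow $\mu=0$, in which case \eqref{PL} is no restriction on $f$.

\subsection{Global convergence}

The next statement is Theorem~2 of \cite{DKP} when $\mu=0$ and Theorem~3 of \cite{DKP} when $\mu>0$.

\begin{Th}\label{main}
Let \eqref{PL} hold with $\mu\ge0$, put $q=1-\alpha\mu$, and let
\begin{equation}\label{ab}
0<\alpha<\frac1L,\qquad \beta^2\le(1-\alpha L)\,q .
\end{equation}
Then, for all $x_0,x_1\in\mathbb R^n$ and all $k\ge1$,
\[
V_{k+1}\le qV_k\qquad\text{and}\qquad f(x_{k+1})-f^*\le V_{k+1}\le q^kV_1 .
\]
In particular, $f(x_{k+1})-f^*\le q^k(f(x_0)-f^*)$ if $x_0=x_1$.
\end{Th}

\begin{proof}
By \eqref{step}, the vectors $d_{k+1}$ and $d_{k+1}+2\alpha g_k$ are the difference and the sum of $\beta d_k$ and $\alpha g_k$. Therefore
\begin{align*}
V_{k+1}&\le f(x_k)-f^*+\frac1{2\alpha}\bigl(d_{k+1},\,d_{k+1}+2\alpha g_k\bigr)&&\text{by \eqref{smooth}}\\
&=\Bigl[f(x_k)-f^*-\frac\alpha2\|g_k\|^2\Bigr]+\frac{\beta^2}{2\alpha}\|d_k\|^2&&\text{(difference of squares)}\\
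&\le q\,\bigl[f(x_k)-f^*\bigr]+q\,\frac{1-\alpha L}{2\alpha}\|d_k\|^2=qV_k&&\text{by \eqref{PL} and \eqref{ab}.}
\end{align*}
Since $q\ge0$ by \eqref{ab}, this can be iterated. The last term of \eqref{V} is nonnegative, and it vanishes for $k=1$ if $x_0=x_1$.
\end{proof}

\paragraph{Numbering of the iterates.}
The exponent of $q$ is the number of steps made. The statement in \cite{DKP} is printed as $V_k\le V_0q^k$ and $f(x_k)-f^*\le(f(x_0)-f^*)q^k$. These are our estimates when the initial pair is labelled $x_{-1},x_0$. With the labels $x_0,x_1$ the shift is necessary: $V_0$ is undefined, and the second bound fails at $k=1$ if $\mu>0$ and $f(x_1)=f(x_0)>f^*$. The proof in \cite{DKP} also ends with $V_{k+1}\le q^kV_1$.

\paragraph{The range of $\beta$ is exact.}
Take the quadratic function of Section~\ref{s3}, any $0<\alpha<1/L$, and $x_0=e_n$, $x_1=0$. Then $x_2=-\beta e_n$, $V_1=(1-\alpha L)/(2\alpha)$ and $V_2=\beta^2/(2\alpha)$. So $V_2\le qV_1$ holds only under \eqref{ab}.

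\subsection{Comparison with earlier proofs}

The bound on $V_{k+1}$ in the second line of the proof is known. What is simplified is its derivation.

In \cite{DKP} the step \eqref{step} and its expanded square are substituted into \eqref{smooth}, and a multiple of the expanded square is added once more. The coefficients of $\|d_k\|^2$, $\|g_k\|^2$ and $(g_k,d_k)$ are then collected and reduced one by one, and the last of them turns out to be zero. In the proof above this whole computation is replaced by $(a-b,a+b)=\|a\|^2-\|b\|^2$, which also explains the zero.

The closest relative outside the literature on momentum is the descent lemma of Li, Bao, Zhang and Richt\'arik \cite[Lemma~2]{PAGE} for a step $x-\alpha v$ in an arbitrary direction $v$. The choice $v=g_k-\beta d_k/\alpha$ turns it into the same bound. That lemma is proved by splitting off the error $v-\nabla f(x)$, introducing the exact gradient step as an auxiliary point and applying polarization. Our identity is of the same elementary kind, but needs neither the splitting nor the auxiliary point.

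Among later analyses of momentum, Theorem~2 of \cite{Wang} admits more values of $\beta$. It uses a different weight in \eqref{V} and two auxiliary constants, and its factor $1-c\,\alpha^2L\mu$, $0<c\le1$, is weaker than $q$. Proposition~3.2 of \cite{KMT} covers a more general inexact scheme. Its descent estimate combines two applications of smoothness, polarization and the Cauchy--Schwarz inequality.

\subsection{Constrained and composite problems}

The factorization has a simple meaning. The first line of the proof bounds $V_{k+1}+f^*$ by the value at $x_{k+1}$ of a quadratic model of $f$ with curvature $1/\alpha$. The gradient step minimizes this model. The Heavy Ball step misses the minimizer by $\beta d_k$, which costs $\|\beta d_k\|^2/(2\alpha)$. In this form the argument does not require an explicit formula for the step.

Let $F=f+\psi\ge F^*$, where $\psi$ is proper, closed and convex, for instance the indicator function of a nonempty closed convex set. The proximal Heavy Ball method \cite{iPiano} is
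\begin{equation}\label{prox}
x_{k+1}=\operatorname*{argmin}_y\Bigl\{m_k(y)-\frac\beta\alpha(d_k,y)\Bigr\},
\end{equation}
where
\[
m_k(y)=f(x_k)+(g_k,y-x_k)+\frac1{2\alpha}\|y-x_k\|^2+\psi(y).
\]
The proximal Polyak--\L ojasiewicz condition of \cite{KNS} requires that, whenever $\psi(x)<\infty$,
\begin{equation}\label{pPL}
\min_z\Bigl\{(\nabla f(x),z-x)+\frac L2\|z-x\|^2+\psi(z)-\psi(x)\Bigr\}\le-\frac\mu L\bigl(F(x)-F^*\bigr).
\end{equation}
For $\psi=0$ these reduce to \eqref{hb} and \eqref{PL}.

\begin{Th}
Let \eqref{ab} and \eqref{pPL} hold and let $\psi(x_1)<\infty$. Define $V_k$ by \eqref{V} with $F,F^*$ in place of $f,f^*$. Then method \eqref{prox} satisfies $V_{k+1}\le qV_k$ for all $k\ge1$.
\end{Th}

\begin{proof}
Let $z$ attain the minimum in \eqref{pPL} for $x=x_k$, and put $y=x_k+\alpha L(z-x_k)$. Convexity of $\psi$ gives $m_k(y)\le F(x_k)-\alpha\mu(F(x_k)-F^*)$. The function $m_k$ is $1/\alpha$-strongly convex, and by \eqref{prox} it has the subgradient $\beta d_k/\alpha$ at $x_{k+1}$. Hence
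\[
m_k(y)-m_k(x_{k+1})\ge\frac\beta\alpha(d_k,y-x_{k+1})+\frac1{2\alpha}\|y-x_{k+1}\|^2\ge-\frac{\beta^2}{2\alpha}\|d_k\|^2 .
\]
Together with \eqref{smooth} and \eqref{ab} this yields
\[
V_{k+1}\le m_k(x_{k+1})-F^*\le q\bigl(F(x_k)-F^*\bigr)+\frac{\beta^2}{2\alpha}\|d_k\|^2\le qV_k.\qedhere
\]
\end{proof}

\section{Conclusion}\label{s5}

Monotonicity of the Lyapunov function of \cite{DKP} and its linear convergence come from one chain of relations, in which smoothness, the recurrence, the Polyak--\L ojasiewicz condition and the bound on $\beta$ are each used once. The peak estimate, with its best constant, follows from the inequality of means. It would be interesting to know whether a similar factorization is available for methods that evaluate the gradient at an extrapolated point.

\end{document}
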